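# Two Annotations or No Fixed Number: A Computational Dichotomy for Learning from Crowds with Noisy Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when annotator disagreement makes a classification problem tractable that is intractable from gold labels. In our model, $n$ independent discrete attributes are observed through a fixed known channel, the label follows an unknown rule of the attributes, and annotations are independent draws from the class posterior. For rules of $k$ attributes, the answer depends only on whether a nonconstant affine image of the attribute posterior lies on a sphere. If none does, two annotations per instance give excess risk $\varepsilon$ in time $\mathrm{poly}(2^k/\varepsilon)\,n\log n$. If one does, then for every fixed number of annotations, some randomized rules have statistical query complexity $n^{\Omega(k)}$ at accuracy $2^{-O(k)}$. Gold labels suffer this lower bound on every informative channel. For binary attributes with Gaussian noise or erasures, two annotations also make decision trees and DNF formulas learnable in polynomial time. For uniform attributes in $\{0,1,2\}$ with Gaussian noise, the dichotomy gives a sharp transition at noise variance $1/\ln 4$.

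## 1 Introduction

Anyone building a dataset must decide whether an instance deserves a second opinion. The usual reason to buy one is error correction: enough votes approximate the gold label. On this view, a crowd is at best as useful as the ground truth.

Anonymous (2027) suggest that it can be more useful. Their contrastive method, SDSL, learns representations from vote histograms, and at small batch sizes it outperforms its counterpart trained on gold labels. That is a comparison of two algorithms. It leaves open whether disagreement can make a hard problem easy, and how many annotators this would take.

Suppose that the class is the parity of $k$ out of $n$ uniform binary attributes, each of which is sometimes clearly visible and sometimes blurred. The gold label is independent of any $k-1$ observed features, so a learner has nowhere to start. Two annotators, however, disagree more often when a relevant feature is blurred, while blurring an irrelevant one has no effect. Disagreement exposes the relevant features one at a time.

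We show that this works for every sparse rule unless the observation channel has one geometric obstruction, which we call being *elliptic*. One might expect a third or a hundredth annotation to overcome the obstruction, since each reveals a further moment of the posterior. For statistical query (SQ) learners, it does not.

Our contributions are as follows. Annotations are independent posterior draws throughout, and the attributes are independent except in the last item.

- For every non-elliptic channel, two annotations let us learn all rules of $k$ attributes in time $\mathrm{poly}(2^k/\varepsilon)\,n\log n$. The features are selected by the first gradient of an unnormalized SDSL loss, averaged over batches of size three (Theorem 1).
- Under a slightly stronger condition, two annotations recover the heavy Fourier components of the class posterior of any rule. This gives polynomial-time learning of decision trees and, for binary attributes, of DNF formulas (Theorem 2).
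- For every elliptic channel and every fixed number of annotations, SQ learning of randomized rules to accuracy $2^{-O(k)}$ has complexity $n^{\Omega(k)}$. With gold labels this holds for every informative channel (Theorem 3).
- For binary attributes with Gaussian noise, two annotations recover a sparse rule under unknown dependence, provided that no attribute is nearly determined by the others (Theorem 4).

## 2 Related Work

**Learning from multiple annotations.** Work following Dawid & Skene (1979) uses repeated labels to infer the truth. Awasthi et al. (2017) turn efficient noise-free learners into efficient learners from crowds. Cheng et al. (2022) compare the statistical efficiency of raw and aggregated labels. Ghosh et al. (2026) separate exact soft labels from sampled labels for rotation-invariant algorithms in logistic regression. The model of independent posterior draws appears in Ushio et al. (2026), and Johnson et al. (2024) use label pairs to access second moments of the posterior.

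**Learning sparse rules.** Under the uniform distribution, the known worst-case algorithms take time $n^{\Theta(k)}$ for rules of $k$ bits (Valiant, 2015) and quasi-polynomial time for DNF (Verbeurgt, 1990). Bshouty et al. (2003) treat attribute noise. Polynomial time for trees and DNF is known with membership queries (Kushilevitz & Mansour, 1993; Jackson, 1997), random walks (Bshouty et al., 2005), or randomly perturbed biases (Kalai et al., 2009). Theorem 2 adapts the spectral search of these papers and the reconstruction method of Feldman (2012).

**Higher moments of the response.** The closest algorithmic idea is due to Andoni et al. (2014), who learn sparse real polynomials by correlating the *square* of the response with orthogonal polynomials. Screening by conditional variance is also used in genetics (Paré et al., 2010). In Gaussian index models, powers of the link govern learning at high noise (Defilippis et al., 2026), and Oko et al. (2024) construct univariate links whose first powers all lack low-order terms. Joshi et al. (2024) express the SQ complexity of a given sparse problem through a leap exponent.

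In the terms of Joshi et al., we show that the worst-case leap exponent is either $1$ with two annotations or $\Omega(k)$ with every fixed number, and we identify which case each channel falls into. To our knowledge, this classification and the resulting superpolynomial advantage of two annotations over gold labels are new.

## 3 Methodology

We give the model, then the algorithms, then the lower bounds. All proofs are in the Appendix.

### 3.1 Preliminaries

A *channel* is the joint law of an attribute $Z$ and an observation $X$. The attribute takes $q$ values, with a prior $\pi$ of full support. Write $p_a(x)=\mathbb P(Z=a\mid X=x)$ and
$$V=\mathrm{span}\{p_1,\dots,p_q\}.$$
Functions that agree almost surely are identified. The space $V$ contains the constants, and we assume that the channel is informative: $D=\dim V\ge2$. Fix an orthonormal basis $\phi=(\phi_0,\dots,\phi_{D-1})$ of $V$ with $\phi_0=1$. Let $V^2$ be the span of the products of two elements of $V$.

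An instance $x=(x_1,\dots,x_n)$ comes from $n$ independent uses of the channel, with hidden attributes $z=(z_1,\dots,z_n)$. A *rule* $c$ maps $z$ to a probability vector over $K$ classes, from which the gold label is drawn. It is a *$k$-junta* if it depends on at most $k$ attributes. The class posterior is
$$\eta(x)=\mathbb E[c(z)\mid x],$$
and its coordinates lie in $V^{\otimes n}$.

The learner sees $x$ and $R$ independent annotations $y_1,\dots,y_R\sim\eta(x)$. Their normalized histogram is the *soft label* $\tilde s$. One may picture each annotator sampling an interpretation $z$ of the instance and applying the rule. The pair $(x,y_1)$ has exactly the law of a gold-labeled example, so **$R=1$ is learning from gold labels**.

To *learn to accuracy $\varepsilon$* is to output, with probability at least $2/3$, a possibly randomized classifier whose error exceeds the Bayes error by at most $\varepsilon$. The channel and $K$ are fixed and known, and constants and polynomial exponents may depend on them. Real arithmetic, evaluating $p$, and sampling the channel have unit cost.

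We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ norms. In the product basis $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$, let $\eta_T$ be the part of $\eta$ with $\{i:\alpha_i\ne0\}=T$. The influence of feature $i$ is $\mathrm{Inf}_i=\sum_{T\ni i}\|\eta_T\|^2$.

**Definition 1.** The channel is *elliptic* if $g_1^2+\dots+g_m^2=1$ for some $g_1,\dots,g_m\in V$ that are not all constant. It is *hyperbolic* if, for $g_j\in V$, the sum $g_1^2+\dots+g_m^2$ belongs to $V$ only when every $g_j$ is constant.

Thus a channel is elliptic when a nonconstant affine image of $p(X)$ lies on a sphere. Hyperbolic channels are non-elliptic.

### 3.2 Selecting Features by Disagreement

Let $R=2$. SDSL measures the similarity of two soft labels by $\tilde\alpha(\tilde s,\tilde s')=1-\frac12\sum_y|\tilde s[y]-\tilde s'[y]|$. Let $\xi$ be a vector of functions forming an orthonormal basis of the mean-zero part of $V^2$. For two independent annotated instances, define the score
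$$\Gamma_i=\mathbb E\big[\tilde\alpha(\tilde s,\tilde s')\,\langle\xi(x_i),\xi(x_i')\rangle\big].$$

This is a contrastive gradient. Give feature $i$ a weight $\omega_i$, put $G_b=\sum_i\omega_i\langle\xi(x_i^{(0)}),\xi(x_i^{(b)})\rangle$, and consider the SDSL loss of anchor $0$ with unnormalized targets and embeddings:
$$\mathcal L(\omega)=-\sum_{b=1}^{B-1}\tilde\alpha(\tilde s^{(0)},\tilde s^{(b)})\log\frac{e^{G_b}}{\sum_{b'=1}^{B-1}e^{G_{b'}}}.$$
Since $\xi$ is centered, $-\mathbb E\,\partial_i\mathcal L(0)=(B-2)\Gamma_i$. Batches of size three therefore estimate the scores without bias.

**Proposition 1.** *If the rule ignores attribute $i$, then $\Gamma_i=0$. If the channel is non-elliptic, there are $c_0,\beta>0$ such that $\Gamma_i\ge c_0\,\mathrm{Inf}_i^{\,\beta}$ for all $n$, all rules and all $i$.*

The algorithm keeps the features with large scores. It then fits a linear predictor of the soft label on their product basis.

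**Theorem 1.** *For a non-elliptic channel and $R=2$, $k$-juntas can be learned to accuracy $\varepsilon$ from $\mathrm{poly}(2^k/\varepsilon)\log n$ instances in time $\mathrm{poly}(2^k/\varepsilon)\,n\log n$. Feature selection uses only $\mathrm{poly}(k/\varepsilon)\log n$ instances.*

#### 3.2.1 Decision Trees and DNF

On a hyperbolic channel, agreement also measures the total weight of all interactions that contain a given set of features. This can replace membership queries. Below, a tree branches on the value of one attribute at each node and may have any class distributions at its leaves.

**Theorem 2.** *Let the channel be hyperbolic and $R=2$.*

*(a) For any rule and $\gamma\in(0,1/2)$, one can find, with probability $0.99$, a list of $\mathrm{poly}(1/\gamma)$ sets that includes every $T$ with $\|\eta_T\|\ge\gamma$. This takes $\mathrm{poly}(1/\gamma)\log n$ instances and time $\mathrm{poly}(1/\gamma)\,n\log n$.*

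*(b) Decision trees with $s$ leaves can be learned to accuracy $\varepsilon$ from $\mathrm{poly}(s/\varepsilon)\log n$ instances in time $\mathrm{poly}(s/\varepsilon)\,n\log n$.*

*(c) If $q=2$, the same holds for DNF formulas with $s$ terms.*

### 3.3 When More Annotations Do Not Suffice

An SQ learner (Kearns, 1998) adaptively chooses $Q$ functions of $(x,y_1,\dots,y_R)$ with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$.

The law of $R$ annotations is a polynomial of degree $R$ in $\eta$. To hide the relevant features, we need a posterior whose first $R$ powers all carry no information about small sets of features. This is a system of polynomial equations on $V^{\otimes k}$, and our main construction solves it exactly.

**Lemma 1.** *Let the channel be elliptic. For every $J\ge2$ there are $\gamma_J\in(0,1)$ and $k_J$ with the following property. For each $k\ge k_J$, some $h\in V^{\otimes k}$ has $\mathbb Eh=0$, $\mathbb Eh^2=1$, and*
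$$\mathbb E[h^j\mid x_A]=\mathbb E h^j\qquad\text{for all }j\le J\text{ and }|A|\le\gamma_Jk.$$

The sphere in Definition 1 lets us draw a random $h$ whose value at every $x$ is standard Gaussian. It nearly solves the system, and we show that an exact solution lies nearby.

**Theorem 3.** *Let $K=2$. For each channel there is a constant $C$ such that the following holds. Let $n\ge4k^2$, put $\delta=C^k\varepsilon$, and assume $R\delta^2\le1$. Consider any SQ learner of $k$-juntas to accuracy $\varepsilon$.*

*(a) If $R=1$ and $k$ is sufficiently large, then $Q/\tau^2\ge n^{k/2}/16$.*

*(b) Let the channel be elliptic, $J\ge2$, and $k$ sufficiently large in terms of $J$. If either $R\le J$ or $\tau\ge2(R\delta^2)^{J/2}$, then $Q/\tau^2\ge n^{\gamma_Jk/2}/16$.*

The algorithm of Theorem 1 can be run with statistical queries, so the two sides meet.

**Corollary 1 (dichotomy).** *For $K=2$, call an SQ learner of juntas efficient if $Q$ and $1/\tau$ are at most $\mathrm{poly}(n,2^k,1/\varepsilon)$. There is no efficient learner for $R=1$, and the following are equivalent:*

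1. *There is an efficient learner for some fixed $R$.*
2. *There is an efficient learner for $R=2$.*
3. *The channel is non-elliptic.*

**Remark.** Part (b) also covers growing crowds. Fix $\zeta,a>0$, and let $\varepsilon=1/n$ and $R\le\varepsilon^{-2+\zeta}$. Choose $J>2a/\zeta$ and then a large constant $k$. For large $n$, no learner on an elliptic channel has both $Q\le n^a$ and $\tau\ge n^{-a}$.

**Remark.** For uniform binary attributes, the hard rules in (a) can be taken to be parities. A parity of $\log_2n$ bits is a tree and a DNF of size at most $n$. At inverse-polynomial accuracy, these classes thus have SQ complexity $n^{\Omega(\log n)}$ from gold labels, while Theorem 2 learns them in polynomial time on hyperbolic channels.

### 3.4 Dependent Attributes

The benefit of a second annotation survives dependence. Here we recover the rule itself, because the Bayes classifier also involves the unknown law of the attributes.

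**Theorem 4.** *Fix known $\sigma,\lambda>0$. Let $z\in\{\pm1\}^n$ have any unknown law with $\lambda\le\mathbb P(z_i=1\mid z_{-i})\le1-\lambda$ for all $i$, and let $x\mid z\sim\mathcal N(z,\sigma^2I)$. Let $c$ be a $k$-junta and $R=2$. With probability $2/3$, one can find $\hat c$ with $\|\hat c(z)-c(z)\|\le\varepsilon$ from $\mathrm{poly}(2^k/\varepsilon)\log n$ instances in time $\mathrm{poly}(2^k/\varepsilon)\,n\log n+(2^k/\varepsilon)^{O(k)}$.*

## 4 Examples

The criterion can be evaluated exactly for common channels.

**Proposition 2.** *(a) A channel with $q=2$ is elliptic if $p(X)$ takes exactly two values, and hyperbolic otherwise.*

*(b) If the support of $p(X)$ has interior in the simplex, the channel is hyperbolic.*

*(c) Let $Z\in\{0,\dots,q-1\}$ and $X\mid Z\sim\mathcal N(Z,\sigma^2)$ with $\sigma>0$. The channel is non-elliptic if and only if*
$$\Pi_\sigma(t)=\sum_{a=0}^{q-1}\pi_a\,e^{-a^2/(2\sigma^2)}\,t^a$$
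*has only real roots. It is hyperbolic if these roots are also simple.*

Table 1: Fewest annotations per instance that allow efficient SQ learning of juntas.

| Attributes | Observation | Annotations |
|---|---|---|
| Binary | Noiseless, or flipped at a fixed rate | No fixed number |
| Binary | Erased at a rate in $(0,1)$ | 2 |
| Binary | Gaussian noise | 2 |
| Uniform on $\{0,1,2\}$ | Gaussian, $0<\sigma^2\le1/\ln4$ | 2 |
| Uniform on $\{0,1,2\}$ | Gaussian, $\sigma^2>1/\ln4$ | No fixed number |

The last two rows follow from the discriminant of $\Pi_\sigma$, which has the sign of $1-4e^{-1/\sigma^2}$. Noiseless observations are elliptic. As the noise grows from zero, the ternary problem is therefore hard, then easy, then hard again.

**Limitations.** Our lower bounds concern SQ learners and accuracy exponentially small in $k$. The rules in Theorem 3(b) are randomized and nonexplicit, and the theorem does not cover $R\ge\varepsilon^{-2}$. Polynomial exponents may be large for channels near the boundary. We leave open whether trees are efficiently learnable on channels that are neither elliptic nor hyperbolic. Finally, we analyze one gradient of an unnormalized contrastive loss, which gives no guarantee for end-to-end training of SDSL.

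## 5 Conclusion

Disagreement can be computationally more valuable than the ground truth. For sparse rules of independent, noisily observed attributes, we determined exactly when a fixed number of annotations permits efficient SQ learning. Whenever any fixed number does, two already do.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## A Appendix

Symbols introduced within a proof are local to it.

### A.1 Proofs of the Upper Bounds

**Proof of Proposition 1.** If the rule ignores $i$, then $x_i$ is independent of $\tilde s$, so $\Gamma_i=0$.

In general, put $d[y]=\mathbb 1[\tilde s[y]=1/2]$ and $\Delta=\mathbb 1[y_1\ne y_2]$, so that $\sum_yd[y]=2\Delta$. Checking the values $0,\frac12,1$ gives
$$\tilde\alpha(\tilde s,\tilde s')=\sum_y\min(\tilde s[y],\tilde s'[y])=\langle\tilde s,\tilde s'\rangle+\tfrac14\langle d,d'\rangle.$$
Write $\eta=\sum_a\phi_a(x_i)\eta_a(x_{-i})$ and $M_{ab}=\mathbb E\langle\eta_a,\eta_b\rangle$. Then $M\succeq0$, $\operatorname{tr}M\le1$, and $\mathrm{Inf}_i=\sum_{a\ge1}M_{aa}$. We have
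$$\Gamma_i\overset{\text{(i)}}=\sum_y\big|\mathbb E\,\tilde s[y]\xi(x_i)\big|^2+\frac14\sum_y\big|\mathbb E\,d[y]\xi(x_i)\big|^2\overset{\text{(ii)}}\ge\frac{|\mathbb E\,\Delta\,\xi(x_i)|^2}K\overset{\text{(iii)}}=\frac{\operatorname{Var}(\phi^\top M\phi)}K,$$
by the following facts:

(i) the two instances are independent;

(ii) the Cauchy–Schwarz inequality;

(iii) Parseval's identity, since $\mathbb E[\Delta\mid x]=1-|\eta|^2$ gives $\mathbb E[\Delta\mid x_i]=1-\phi^\top M\phi\in V^2$.

Now take any $M\succeq0$ with $\operatorname{Var}(\phi^\top M\phi)=0$, and write $M=\sum_jv_jv_j^\top$. Then $\sum_j\langle v_j,\phi\rangle^2$ is constant. Non-ellipticity forces every $\langle v_j,\phi\rangle$ to be constant, so $\sum_{a\ge1}M_{aa}=0$.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) says that if polynomials $f,g$ satisfy $f=0\Rightarrow g=0$ on a compact semialgebraic set, then $|g|^\beta\le C|f|$ there for some $\beta,C>0$. Apply it on $\{M\succeq0,\ \operatorname{tr}M\le1\}$ with $f=\operatorname{Var}(\phi^\top M\phi)$ and $g=\sum_{a\ge1}M_{aa}$. These data depend only on the channel. ∎

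**Proof of Theorem 1.** Put $a=c_0(\varepsilon^2/4k)^\beta$. By Hoeffding's inequality, $O(a^{-2}\log n)$ instances estimate all scores within $a/3$ with probability $0.9$. Let $\hat S$ contain the features whose estimate is at least $a/2$. By Proposition 1, $|\hat S|\le k$, and every omitted feature has influence below $\varepsilon^2/4k$. At most $k$ features have nonzero influence, so
$$\|\eta-\mathbb E[\eta\mid x_{\hat S}]\|^2\le\varepsilon^2/4.$$

On $N$ fresh instances, estimate the at most $D^k$ coefficients $\mathbb E[\tilde s\,\phi_\alpha]$ supported in $\hat S$. The expected total squared error is at most $D^k/N$. With $N\ge40D^k/\varepsilon^2$, the resulting expansion satisfies $\|\hat\eta-\eta\|^2\le\varepsilon^2/2$ with probability $0.9$. The classifier $\arg\max_y\hat\eta[y]$ has excess risk at most $\sqrt2\,\|\hat\eta-\eta\|\le\varepsilon$.

By equality (i) above, both stages need only expectations over one annotated instance, of functions bounded by $2^{O(k)}$. So they can also be run as an efficient SQ learner. ∎

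**Proof of Theorem 2(a).** *A test function.* We use the duality familiar from ellipsoid fitting (Saunderson et al., 2012). Let $\psi=(\phi_1,\dots,\phi_{D-1})$, and let $U$ be the orthogonal complement of $V$ in $V^2$. Suppose that the linear space $\{\mathbb E[w\psi\psi^\top]:w\in U\}$ contains no positive definite matrix. By separation, some nonzero $M\succeq0$ is orthogonal to it. Then $\psi^\top M\psi\in V$, which contradicts hyperbolicity.

After scaling, we thus have $w\in U$ with $I\preceq\mathbb E[w\psi\psi^\top]\preceq\Lambda I$, where $\Lambda=\|w\|_\infty$. Since $w\perp V$, the zeroth row and column of $\mathbb E[w\phi\phi^\top]$ vanish. Define
$$F(A)=\mathbb E\Big[\mathbb 1[y_1=y_2]\prod_{i\in A}w(x_i)\Big],\qquad W(A)=\sum_{T\supseteq A}\|\eta_T\|^2.$$
The agreement probability given $x$ is $|\eta|^2$. So $F(A)$ is a quadratic form in the coefficients of $\eta$, whose matrix is the tensor product of $\mathbb E[w\phi\phi^\top]$ on $A$ and identities elsewhere. Hence
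$$W(A)\le F(A)\le\Lambda^{|A|}W(A).\tag{1}$$

*Decay.* Let $\theta>0$ be the norm of $\chi\mapsto\mathbb E[\chi(Z)\mid X]$ on centered functions. If $\theta=1$, some nonconstant function of $Z$ is determined by $X$. Then $V$ contains a nonconstant $\pm1$-valued function, and the channel is elliptic. So $\theta<1$. By tensorization, $\|\eta_T\|\le\theta^{|T|}\|c_T\|$, where the corresponding orthogonal components of $c$ satisfy $\sum_T\|c_T\|^2\le1$. Thus $\|\eta_T\|\ge\gamma$ implies $|T|\le d:=\lfloor\log\gamma/\log\theta\rfloor$.

*Search.* Start by keeping $\emptyset$. Examine every one-element extension of a kept set, up to size $d$, and keep it if its empirical $F$ is at least $3\gamma^2/4$. With $O(\Lambda^{2d}\gamma^{-4}(d\log n+\log(1/\delta)))$ instances, the estimates for all sets of size at most $d$ are within $\gamma^2/4$, with probability $1-\delta$.

By (1), if $\|\eta_T\|\ge\gamma$ then all subsets of $T$ are kept. Also by (1), every nonempty kept set has $W(A)\ge\gamma^2\Lambda^{-d}/2$. Put $b=1-\theta^2$, so that $\theta^2(1+b)\le1$. Then
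$$\sum_{|A|\le d}W(A)\le b^{-d}\sum_Ab^{|A|}W(A)=b^{-d}\sum_T(1+b)^{|T|}\|\eta_T\|^2\le b^{-d}.$$
So at most $1+2\gamma^{-2}(\Lambda/b)^d=\mathrm{poly}(1/\gamma)$ sets are kept. Each has at most $n$ extensions, which gives the running time. ∎

**Proof of Theorem 2(b).** Let $\bar\pi=\max_a\pi_a<1$. Truncating the tree at depth $\ell$ changes $c$, and hence $\eta$, by at most $2s\bar\pi^\ell$ in squared norm. The posterior of the truncated tree has at most $s2^\ell$ nonzero components. The components of $\eta$ outside the list from (a) therefore have total squared norm at most $2s\bar\pi^\ell+s2^\ell\gamma^2$.

This is at most $\varepsilon^2/4$ for suitable $\ell=O(\log(s/\varepsilon))$ and $1/\gamma=\mathrm{poly}(s/\varepsilon)$. The listed sets have size $O(\log(1/\gamma))$, so they carry $\mathrm{poly}(s/\varepsilon)$ coefficients. Estimate these as in Theorem 1. ∎

**Proof of Theorem 2(c).** We follow the argument of Kalai et al. (2009) and Feldman (2012). Use labels in $\{0,1\}$ and identify a rule with its probability of label $1$. Let $\chi$ be the centered, unit-variance function with $\mathbb E[\chi(Z)\mid X]=\theta\phi_1(X)$, and let $\chi_T=\prod_{i\in T}\chi(z_i)$. For data annotated by a rule $g$,
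$$\hat g(T):=\mathbb E[g\chi_T]=\theta^{-|T|}\,\mathbb E\Big[y_1\prod_{i\in T}\phi_1(x_i)\Big].\tag{2}$$

Let $c$ have terms $t_1,\dots,t_s$, and let $0\le g\le1$. Since $c-g\ge0$ wherever a term holds,
$$\mathbb E|c-g|=\mathbb E[(c-g)(2c-1)]\le2\sum_j\mathbb E[(c-g)t_j]-\mathbb E[c-g].$$
A term on more than $\ell$ attributes holds with probability at most $\bar\pi^\ell$. The coefficients of any other term have absolute sum at most $2^{\ell/2}$. Hence
$$\mathbb E|c-g|\le2s\bar\pi^\ell+(2s+1)2^{\ell/2}\max_{|T|\le\ell}|\hat c(T)-\hat g(T)|.$$
Choose $\ell=O(\log(s/\varepsilon))$ and $1/\gamma=\mathrm{poly}(s/\varepsilon)$ so that the right side is at most $\varepsilon/4$ whenever the maximum is at most $4\gamma$.

Start from $g=0$. Run (a) with threshold $\gamma\theta^\ell$, both on the real data and on data simulated from the known rule $g$. This lists every $T$ of size at most $\ell$ with $\max(|\hat c(T)|,|\hat g(T)|)\ge2\gamma$. For the listed sets of size at most $\ell$, estimate $\hat c(T)-\hat g(T)$ within $\gamma$ using (2).

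If some estimate has magnitude at least $2\gamma$, add $\pm\gamma\chi_T$ to $g$ with the sign of the estimate, clip to $[0,1]$, and repeat. Each update lowers $\|c-g\|^2$ by at least $2\gamma^2-\gamma^2$, so there are at most $\gamma^{-2}$ updates. We give each round failure probability $\gamma^2/10$.

At termination the maximum is at most $4\gamma$, so $\mathbb E|c-g|\le\varepsilon/4$. Given $x$, average $g$ over $\lceil16/\varepsilon^2\rceil$ posterior draws of $z$. The average has mean absolute distance at most $\varepsilon/2$ from $\eta$, so thresholding it at $1/2$ has excess risk at most $\varepsilon$. ∎

### A.2 Proofs of the Lower Bounds

We use standard facts about Gaussian polynomials (Nourdin & Peccati, 2012, Chapter 2). Let $H$ be a Euclidean space. There is a linear map $I_j$ from symmetric tensors in $H^{\otimes j}$ to polynomials on $H$ such that $I_j(v^{\otimes j})(w)=\mathrm{He}_j(\langle v,w\rangle)$ for unit vectors $v$. Here $\mathrm{He}_j$ is the monic Hermite polynomial. Under the standard Gaussian measure, different orders are orthogonal and $\mathbb E\,I_j(f)I_j(g)=j!\langle f,g\rangle$. The derivative and product formulas give
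$$\langle\nabla I_j(f),\nabla I_l(g)\rangle=\sum_{r=1}^{\min(j,l)}r\,r!\binom jr\binom lr\,I_{j+l-2r}(f\tilde\otimes_rg),\tag{3}$$
where $f\tilde\otimes_rg$ contracts $r$ indices and symmetrizes. They also give, for every polynomial $P$ of degree at most $d$,
$$\mathbb E|\nabla^rP|^2\le d^r\,\mathbb EP^2.\tag{4}$$
Controlling contractions through spectral norms, as we do below, is an idea used by De & Servedio (2014).

**Proof of Lemma 1.** *Step 1: the equations.* Take $g_1,\dots,g_m$ from Definition 1 and put
$$\varphi=(1,g_1,\dots,g_m)/\sqrt2\in E:=\mathbb R^{m+1}.$$
Let $H=E^{\otimes k}$ and $\Phi(x)=\bigotimes_i\varphi(x_i)$, which is almost surely a unit vector. For $w\in H$, the function $h_w=\langle w,\Phi\rangle$ lies in $V^{\otimes k}$. Let $t=\lfloor\gamma k\rfloor$, where $\gamma\in(0,1)$ is chosen in Step 3.

For $1\le j\le J$, the tensor $\mu_j=\mathbb E\varphi^{\otimes j}$ is nonzero. Extend $e_{j,0}=\mu_j/|\mu_j|$ to an orthonormal basis $e_{j,0},e_{j,1},\dots$ of the symmetric tensors in $E^{\otimes j}$. For each word $a=(a_1,\dots,a_k)$ with at most $t$ nonzero letters, set
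$$f_{j,a}=\bigotimes_{i=1}^ke_{j,a_i}\in H^{\otimes j},\qquad F_{j,a}=\frac{I_j(f_{j,a})}{\sqrt{j\cdot j!}}.$$
For fixed $j$, these tensors are symmetric and orthonormal. The $F_{j,a}$ form a polynomial map $F:H\to\mathbb R^M$, with
$$M\le J\big(e(m+1)^J/\gamma\big)^{\gamma k}.$$

For $|A|\le t$, linearity of $I_j$ and independence of the features give
$$\mathbb E[\mathrm{He}_j(h_w)\mid x_A]=I_j\Big(\bigotimes_{i\in A}\varphi(x_i)^{\otimes j}\otimes\bigotimes_{i\notin A}\mu_j\Big)(w).$$
The tensor on the right is in the span of the $f_{j,a}$. So if $F(w)=0$, all these conditional expectations vanish. The cases $j=1,2$ then give $\mathbb Eh_w=0$ and $\mathbb Eh_w^2=1$, and expanding powers in Hermite polynomials gives the lemma. It remains to find a zero of $F$.

*Step 2: small contractions.* For $1\le r<j\le J$, view $e_{j,0}$ as a matrix with $r$ row indices and $j-r$ column indices. Fix all but one index on each side to the constant coordinate of $\varphi$. The resulting submatrix is a positive multiple of $\mathbb E\varphi\varphi^\top$, which has rank at least two because some $g_i$ is nonconstant.

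A matrix of Frobenius norm one and rank at least two has spectral norm below one. Let $\lambda<1$ be the largest of these finitely many spectral norms. The corresponding matrix of $f_{j,a}$ is a Kronecker product in which at least $k-t$ factors come from $e_{j,0}$, and the others have spectral norm at most one. Therefore
$$|f_{j,a}\tilde\otimes_rf_{l,b}|\le\lambda^{k-t}\qquad(1\le r\le l\le j,\ r<j).$$

*Step 3: the Jacobian on a ball.* Let $\nabla F$ be the Jacobian and $\mathcal P=\nabla F\nabla F^\top-I_M$. In (3), the terms with $r=j=l$ contribute exactly $I_M$, and Step 2 bounds all the others. So each entry $P$ of $\mathcal P$ has degree at most $2J$ and Gaussian $L^2$ norm at most $C_J\lambda^{k-t}$. Here $C_J$ denotes constants that depend only on $J$.

Let $G$ be standard Gaussian in $H$ and let $\rho=4\sqrt M$. Taylor's formula and (4) give
$$\mathbb E\sup_{|v|\le\rho}|P(G+v)|\le\sum_{r=0}^{2J}\frac{\rho^r}{r!}\,\mathbb E|\nabla^rP(G)|\le C_JM^J\lambda^{k-t}.$$
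Summing over the entries,
$$\mathbb E\sup_{|v|\le\rho}\|\mathcal P(G+v)\|_{\mathrm{op}}\le C_JM^{J+2}\lambda^{k-t}.$$
Choose $\gamma=\gamma_J$ so small that $(e(m+1)^J/\gamma)^{\gamma(J+2)}\lambda^{1-\gamma}<1$. For large $k$, the last expectation is then at most $1/8$. Also $\mathbb E|F(G)|^2\le M$. Two applications of Markov's inequality give a point $w_0$ such that
$$|F(w_0)|\le2\sqrt M,\qquad\nabla F(w)\nabla F(w)^\top\succeq\tfrac12I_M\quad\text{whenever }|w-w_0|\le\rho.$$

*Step 4: an exact zero.* The function $|F(w)|+\frac12|w-w_0|$ is continuous and coercive, so it has a minimizer $w_*$. Comparison with $w_0$ gives $|w_*-w_0|\le2|F(w_0)|\le\rho$. If $F(w_*)\ne0$, then $|F|$ is differentiable at $w_*$, and its gradient $\nabla F^\top F/|F|$ has norm at least $1/\sqrt2$. The penalty is $\frac12$-Lipschitz, so a short step against this gradient lowers the objective. This is a contradiction, and hence $F(w_*)=0$. ∎

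**Proof of Theorem 3.** For (b), take $h$ from Lemma 1 and $t=\lfloor\gamma_Jk\rfloor$. For (a), take $h=\prod_{i\le k}\phi_1(x_i)$, $J=1$ and $t=k-1$. In both cases $\mathbb Eh=0$, $\|h\|=1$, and $\mathbb E[h^j\mid x_A]$ is constant for $j\le J$ and $|A|\le t$.

*The rule.* Choose functions $\chi_a$ with $\mathbb E[\chi_a(Z)\mid X]=\phi_a(X)$, and put $C_0^2=\max_z\sum_a\chi_a(z)^2$. Replacing each $\phi_a$ by $\chi_a$ in the expansion of $h$ gives $\tilde h(z)$ with $\mathbb E[\tilde h\mid x]=h$. By Cauchy–Schwarz, $|\tilde h|\le C_0^k$. Set $C=4C_0^2$, use labels $\pm1$, and let the rule give label $+1$ probability $(1+\delta C_0^{-k}\tilde h)/2$. This is valid because $\delta\le1$. With $u=C_0^{-k}h$, we have
$$\mathbb E[y_r\mid x]=\delta u(x),\qquad|u|\le1,\qquad\|u\|^2=C_0^{-2k},\qquad\varepsilon\le\delta\|u\|^2/4.\tag{5}$$
For (a) with uniform binary attributes, (5) also holds if we instead take $C_0=\max|\chi_1|$ and $\delta=1$. The rule is then a parity.

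*Many placements.* We use the designs of Nisan & Wigderson (1994). Take a prime $P\in[n/2k,n/k]$, so that $P\ge\sqrt n\ge2k$, and embed $[k]\times\mathbb F_P$ in $[n]$. The graphs over $[k]$ of polynomials of degree at most $t$ form $m=P^{t+1}$ ordered $k$-sets, with pairwise intersections of size at most $t$. For large $k$, we have $m\ge24C_0^{2k}$.

Let $u_S$ be $u$ placed on the set $S$. Distinct $u_S,u_{S'}$ are independent given $x_{S\cap S'}$, so
$$\operatorname{Cov}(u_S^j,u_{S'}^j)=0\qquad(j\le J).\tag{6}$$

*Queries.* The rest is an orthogonality argument in the manner of Blum et al. (1994). As reference measure, take the law of $x$ with independent uniform labels. Placement $S$ has density $\ell_S=\prod_{r\le R}(1+\delta u_Sy_r)$. The density $\ell_0=\mathbb E_x\ell_S$ does not depend on $S$, and
$$\ell_S-\ell_0=\sum_{\emptyset\ne I\subseteq[R]}\delta^{|I|}\big(u_S^{|I|}-\mathbb Eu^{|I|}\big)\prod_{r\in I}y_r=a_S+b_S,$$
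where $a_S$ collects the terms with $|I|\le J$. By (6), the $a_S$ are orthogonal. Since $\binom Rj\delta^{2j}\le(R\delta^2)^j/j!$, we have $\|a_S\|^2\le2$ and $\|b_S\|^2\le(R\delta^2)^J$. Moreover $b_S=0$ if $R\le J$. Under either hypothesis, $\|b_S\|\le\tau/2$.

Let the oracle answer with the expectation under $\ell_0$ whenever this is allowed. Fix the learner's randomness, and consider the run in which it receives only such answers. For a query $f$, the answer is disallowed under $S$ only if $|\langle f,a_S\rangle|>\tau/2$. By Bessel's inequality, this happens for at most $8/\tau^2$ placements.

Let $g(x)\in[-1,1]$ be the mean prediction of the classifier output on this run. Its excess risk under $S$ is $\frac\delta2(\mathbb E|u|-\mathbb E[gu_S])$. By (5) and $\mathbb E|u|\ge\|u\|^2$, success requires $\mathbb E[gu_S]\ge\|u\|^2/2$. The $u_S$ are orthogonal, so this holds for at most $4C_0^{2k}\le m/6$ placements.

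Averaging over the learner's randomness gives $2m/3\le8Q/\tau^2+m/6$. Hence $Q/\tau^2\ge m/16\ge n^{(t+1)/2}/16$. ∎

**Proof of Corollary 1.** Theorem 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For $1\Rightarrow3$ and the claim about $R=1$, apply Theorem 3 with $J=\max(R,2)$ and $\varepsilon=C^{-k}/\sqrt R$. Take $k$ to be an arbitrarily large constant and let $n\to\infty$. ∎

### A.3 Proofs for Dependent Attributes and the Examples

**Proof of Theorem 4.** Put $t_i=\tanh(x_i/\sigma^2)$ and $r_i=|t_i|$. Let $\mu$ be the law of $t_i$ when $z_i$ is uniform. Given $z_i$, the variable $t_i$ has density $1+t_iz_i$ with respect to $\mu$. The $r_i$ are i.i.d., and $r_i$ is independent of $(z,x_{-i})$. Define
$$\rho_i=\operatorname{Cov}\big(\mathbb 1[y_1=y_2],\,r_i^2\big),\qquad v=\operatorname{Var}(r_i^2)>0.$$
Bessel's inequality gives $\sum_i\rho_i^2\le1$.

*The score measures conditional dependence.* Given $x_{-i}$, let $m$ and $\bar\eta$ be the means of $z_i$ and $c(z)$, and let $\kappa$ be their covariance vector. Bayes' rule gives $\eta=\bar\eta+\kappa\,t_i/(1+mt_i)$. Given also $r_i$, we have $t_i=\pm r_i$ with probabilities $(1\pm mr_i)/2$. Hence
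$$\mathbb E\big[|\eta|^2\mid x_{-i},r_i\big]=|\bar\eta|^2+\frac{r_i^2}{1-m^2r_i^2}\,|\kappa|^2.$$
The function $r^2/(1-m^2r^2)-r^2$ is nondecreasing in $r$, so its covariance with $r^2$ is nonnegative. Thus $\rho_i\ge v\,\mathbb E|\kappa|^2$.

*Relevant attributes have large scores.* Let $S$ be a $k$-set containing the relevant attributes. For $i\in S$, let $\Delta_i$ be the largest Euclidean change in $c$ caused by flipping $z_i$. Fix $x_{S^c}$, and let $\nu$ be the conditional law of $z_S$. It is a mixture of the laws given $z_{S^c}$, so each of its atoms has mass at least $\lambda^k$.

Write $t=(t_j)_{j\in S\setminus i}$ and $\ell(z,t)=\prod_{j\in S\setminus i}(1+t_jz_j)$. Then $t$ has density $f(t)=\sum_z\nu(z)\ell(z,t)\le2^k$ with respect to $\mu^{k-1}$. Moreover $\kappa=P(t)/f(t)^2$, where
$$P(t)=\frac12\sum_{z,z'}\nu(z)\nu(z')\ell(z,t)\ell(z',t)\,(c(z)-c(z'))(z_i-z_i').$$
This polynomial has degree at most two in each variable. At a vertex $e\in\{\pm1\}^{k-1}$,
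$$P(e)=2\cdot4^{k-1}\nu(e,+)\nu(e,-)\big(c(e,+)-c(e,-)\big),$$
so $|P(e)|\ge\lambda^{2k}\Delta_i$ for some $e$.

Because $\mu$ has infinite support, there is $C_1\ge1$ such that every univariate quadratic $g$ satisfies $g(\pm1)^2\le C_1\int g^2\,d\mu$. Applying this to one variable at a time gives
$$\mathbb E[|\kappa|^2\mid x_{S^c}]=\int\frac{|P|^2}{f^3}\,d\mu^{k-1}\ge(8C_1)^{-k}\lambda^{4k}\Delta_i^2.$$
Therefore $\rho_i\ge C_2^{-k}\Delta_i^2$ for a constant $C_2$.

*Recovery.* Put $a=C_2^{-k}(\varepsilon/2k)^2$. Estimate every $\rho_i$ within $a/4$, and let $L$ contain the indices with estimate at least $a/2$. Then $|L|\le16/a^2$, and $L$ contains every $i$ with $\Delta_i\ge\varepsilon/2k$. Writing $c^T=\mathbb E[c\mid z_T]$, it follows that $\|c-c^{S\cap L}\|\le\varepsilon/2$.

Let $b=\mathbb E[z_i\operatorname{sign}x_i]>0$. For each $T\subseteq L$ with $|T|\le k$, the statistic
$$\mathbb 1[y_1=y]\prod_{j\in T}\frac{1+e_j\operatorname{sign}(x_j)/b}2$$
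is bounded by $b^{-k}$. Its mean is the probability that $z_T=e$ and the gold label is $y$. Since $\mathbb P(z_T=e)\ge\lambda^k$, a fresh sample of size $\mathrm{poly}(2^k/\varepsilon)$ estimates every $c^T$ uniformly within $\varepsilon/2$ and every $\|c^T\|^2$ within $\varepsilon^2/8$.

Choose the $T$ with the largest estimated norm, and output the estimate $\hat c$ of $c^T$. As $\|c-c^T\|^2=\|c\|^2-\|c^T\|^2$, this choice has $\|c-c^T\|^2\le\varepsilon^2/2$. By orthogonality, $\|c-\hat c\|^2\le\varepsilon^2$. There are $(2^k/\varepsilon)^{O(k)}$ candidate sets, which gives the running time. ∎

**Proof of Proposition 2.** (a) Here $V=\mathrm{span}\{1,p_1\}$. A sum of squares with a nonconstant summand is a quadratic in $p_1$ with positive leading coefficient. It can lie in $V$ only if $p_1$ takes at most two values. If $p_1$ takes exactly two, an affine map sends them to $\pm1$, and the channel is elliptic.

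(b) If a sum of squares of affine functions is affine on an open subset of the simplex, its quadratic part vanishes. Each function is then constant on the simplex.

(c) With $t=e^{x/\sigma^2}$, we have $p_a=\pi_ae^{-a^2/(2\sigma^2)}t^a/\Pi_\sigma(t)$. So $V=\{P/\Pi_\sigma:\deg P\le q-1\}$, and almost sure identities are polynomial identities.

Suppose that $\Pi_\sigma$ has only real roots and $\sum_jP_j^2=\Pi_\sigma^2$. Then $|P_j|\le|\Pi_\sigma|$ on $\mathbb R$, so $\Pi_\sigma$ divides $P_j$, and $P_j/\Pi_\sigma$ is constant. The channel is non-elliptic.

Suppose further that the roots are simple and $\sum_jP_j^2=P\,\Pi_\sigma$. Then each $P_j$ vanishes at all $q-1$ roots, so $P_j/\Pi_\sigma$ is again constant. The channel is hyperbolic.

Finally, if there is a nonreal root, write $\Pi_\sigma=((t-a)^2+b^2)P_0$ with $b\ne0$. The polynomials $P_1=((t-a)^2-b^2)P_0$ and $P_2=2b(t-a)P_0$ satisfy $P_1^2+P_2^2=\Pi_\sigma^2$, and $P_2/\Pi_\sigma$ is nonconstant. The channel is elliptic. ∎
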